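\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Uniform estimates for the upper Collatz bound of a shifted dual number matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Zhang proved that the Collatz method for a primitive dual number matrix $A=A_s+A_d\varepsilon$ converges linearly, with constants depending on a Jordan basis and on the initial vector. We ask which guarantees are free of this dependence. Suppose that $A$ has order $n$, that the diagonal entries of $A_s$ are at least $\alpha\rho(A_s)$ with $0<\alpha\le1/2$, as a shift ensures, and that the initial vector is real and positive. Put $\nu=(n+1)/\alpha$. For fixed $n$ and $\alpha$, the worst relative error in the standard part of the $k$-th upper Collatz bound is $(n-1)/k+O(k^{-11/10})$. If $|A_d|\le A_s$, its dual part has modulus at most $8\nu\rho(A_s)$ for $k\ge4\nu$, and the order $\nu$ is optimal. If the other eigenvalues of $A_s$ have modulus at most $\sigma\rho(A_s)$, both parts satisfy uniform linear convergence estimates after $O(\nu/(1-\sigma))$ steps. The lower Collatz bound has none of these properties, even for $n=2$. The proofs rest on a discrete-time inequality that we derive from the steepest increase theorem of O'Cinneide and Yao.
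\end{abstract}

\begin{keyword}
Dual numbers \sep Perron eigenvalue \sep Collatz method \sep uniform convergence \sep phase-type distributions
\end{keyword}

\end{frontmatter}

\section{Introduction}

A dual number matrix records a real matrix together with a first-order perturbation of it. Such matrices are used in kinematics and in the study of perturbed Markov chains. Qi and Cui \cite{QC} developed their Perron--Frobenius theory and adapted the Collatz method to them. Their algorithm adds a positive shift to the matrix and then produces dual numbers $\underline{\lambda}_k\le\lambda\le\overline{\lambda}_k$ enclosing the Perron eigenvalue. They obtained a contraction factor for the standard parts when all off-diagonal entries of $A_s$ are positive. Chen and Zhang \cite{CZ} proved that both parts of $\overline{\lambda}_k-\underline{\lambda}_k$ have modulus at most $\tilde\Delta\sigma^{k/2}$ for large $k$, where $\sigma$ is the ratio of the second largest eigenvalue modulus of $A_s$ to the largest. Later work treats dual tensors \cite{BCZZ} and non-Hermitian dual quaternion matrices \cite{YQC}.

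The constant $\tilde\Delta$ involves a Jordan basis, the least entry of the Perron vector and the initial vector. The estimate also degenerates as $\sigma\to1$. This matters especially for the dual part, which is a difference of two quantities that grow linearly in $k$. We therefore ask what the shifted method guarantees uniformly over all matrices and initial vectors.

Some estimates without a spectral gap are known for real matrices. Kuczy\'nski and Wo\'zniakowski \cite{KW} treat symmetric positive definite matrices with a random initial vector. For a geometrically damped iteration, Gaubert and Stott \cite[Corollary 13]{GS} bound the logarithmic gap between the Collatz bounds by $4d_H/\sqrt{\pi k}$, where $d_H$ is the Hilbert distance from the initial vector to the Perron vector. Norris, Peres and Zhai \cite{NPZ} prove the universal bound $n/k$ for first-passage probabilities of Markov chains. The result closest to ours is in continuous time. It is the steepest increase property of phase-type densities, due to O'Cinneide \cite{OC} and Yao \cite{Yao}; see also \cite{HHHT}. Its direct discrete analogue is false, because of periodicity.

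We show that the shift restores a discrete analogue, and that the two Collatz bounds then behave very differently. For shifted matrices and positive real initial vectors, we determine the leading term of the worst error in the standard part of $\overline{\lambda}_k$. We bound its dual part independently of the gap, in terms of the entrywise size of $A_d$ relative to a power of $A_s$. When there is a gap, we obtain every rate $\sigma^\theta$ with $\theta<1$, with no dependence on a Jordan basis or on the initial vector. All three statements fail for $\underline{\lambda}_k$.

Section \ref{sec:pre} fixes the notation and states the results that we quote. Section \ref{sec:pow} proves an entrywise inequality between consecutive powers. Section \ref{sec:col} applies it to the Collatz method and gives the examples. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Inequalities, absolute values and positive parts of real vectors and matrices are taken entrywise. We write $\one$ for the all-ones vector, $\mathbf e_j$ for the coordinate vectors and $\rho(\cdot)$ for the spectral radius. Throughout,
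\[
n\ge2,\qquad 0<\alpha\le\tfrac12,\qquad \nu=\frac{n+1}{\alpha}.
\]

\subsection{Dual Number Matrices and the Collatz Method}

A dual number is $a=a_s+a_d\varepsilon$, where $a_s,a_d\in\mathbb R$ and $\varepsilon^2=0$. Dual numbers are ordered lexicographically, standard part first. If $b_s\neq0$, then
\[
\frac ab=\frac{a_s}{b_s}+\frac{a_d-(a_s/b_s)b_d}{b_s}\,\varepsilon .
\]
Let $A=A_s+A_d\varepsilon$ be an $n\times n$ dual number matrix with $A_s$ irreducible and nonnegative. By \cite[Theorems 4.1 and 5.1]{QC}, its Perron eigenvalue $\lambda=\lambda_s+\lambda_d\varepsilon$ is given by
\[
\lambda_s=\rho(A_s),\qquad \lambda_d=\frac{\mathbf y^TA_d\mathbf x}{\mathbf y^T\mathbf x},
\]
where $\mathbf x$ and $\mathbf y$ are right and left Perron vectors of $A_s$.

\begin{definition}
Such a matrix $A$ is {\bf $\alpha$-shifted} if every diagonal entry of $A_s$ is at least $\alpha\lambda_s$. Given $\gamma\ge0$ and an integer $m\ge1$, it is {\bf $(\gamma,m)$-dominated} if $|A_d|\le\gamma(A_s/\lambda_s)^m$.
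\end{definition}

Algorithm 1 of \cite{QC} replaces its input $B$ by $A=B+\beta I$ with $\beta>0$. This matrix is $\alpha$-shifted for $\alpha=\min\{1/2,\beta/(\beta+\rho(B_s))\}$. Choosing for $\beta$ the largest row sum of $B_s$ gives $\alpha=1/2$.

An $\alpha$-shifted matrix has $A_s^{n-1}>O$. Hence it is primitive, and it is $(\gamma,n-1)$-dominated for some $\gamma$. The case $m=1$ describes relative perturbations of the entries. For instance, $|A_d|\le A_s$ means that $A$ is $(\lambda_s,1)$-dominated.

As in the main theorem of \cite{CZ}, the initial vector $\mathbf x^0$ is always real and positive. The normalizations in the Collatz method cancel in its ratios, so the bounds are
\[
\underline{\lambda}_k=\min_j\frac{(A^{k+1}\mathbf x^0)_j}{(A^k\mathbf x^0)_j},\qquad
\overline{\lambda}_k=\max_j\frac{(A^{k+1}\mathbf x^0)_j}{(A^k\mathbf x^0)_j}
=\overline{\lambda}_{s,k}+\overline{\lambda}_{d,k}\varepsilon .
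\]

Our statements are invariant under positive scaling of $A$ and $\gamma$, and under positive diagonal changes of basis. In the proofs of upper estimates we therefore assume that $P=A_s$ is row stochastic and that $\mathbf y^T\one=1$. Then $\lambda_s=1$ and $\lambda_d=\mathbf y^TA_d\one$. We have $A^l\mathbf x^0=\mathbf u_l+\mathbf v_l\varepsilon$, where
\[
\mathbf u_l=P^l\mathbf x^0,\qquad \mathbf v_l=\sum_{j=0}^{l-1}P^jA_dP^{l-1-j}\mathbf x^0 .
\]
Components are written $u_l(j)$ and $v_l(j)$. The letter $i$ denotes an index at which $\overline{\lambda}_k$ is attained. Thus
\begin{equation}\label{eq:rd}
r:=\overline{\lambda}_{s,k}=\frac{u_{k+1}(i)}{u_k(i)}\ge1,\qquad
\overline{\lambda}_{d,k}=\frac{v_{k+1}(i)-rv_k(i)}{u_k(i)} .
\end{equation}
Here $r\ge1$ is the classical Collatz--Wielandt inequality.

\subsection{The Steepest Increase Property}

We quote the following theorem.

\begin{theorem}[O'Cinneide \cite{OC}, Yao \cite{Yao}; see also \cite{HHHT}]\label{thm:yao}
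Let $G$ be a real $p\times p$ matrix with nonnegative off-diagonal entries and negative row sums. For every $j$, the phase-type density $f(t)=-\mathbf e_j^Te^{tG}G\one$ has the property that $f(t)/t^{p-1}$ is nonincreasing for $t>0$.
\end{theorem}

We use it in the following matrix form.

\begin{lemma}\label{lem:yao}
If $T\ge O$ has order $p$ and $\rho(T)\le1$, then every entry of $t^{1-p}e^{t(T-I)}$ is nonincreasing for $t>0$.
\end{lemma}

\begin{proof}
Take $\delta>0$ and $\mathbf z>\mathbf 0$. Put $Q=T-(1+\delta)I$, $\mathbf h=-Q^{-1}\mathbf z>\mathbf 0$ and $H=\operatorname{diag}(\mathbf h)$. Theorem \ref{thm:yao} applies to $G=H^{-1}QH$, for which $f(t)=(e^{tQ}\mathbf z)_j/h_j$. So $t^{1-p}(e^{tQ}\mathbf z)_j$ is nonincreasing. Now let $\delta\to0$ and let $\mathbf z$ tend to a coordinate vector.
\end{proof}

\section{Growth of the Powers of a Shifted Matrix}\label{sec:pow}

The powers of a shifted matrix are binomial averages, while Lemma \ref{lem:yao} concerns Poisson averages. We connect the two by the standard monotone likelihood ratio argument. The point is that a translated Poisson law with nearly the same mean and variance as a binomial law has a monotone likelihood ratio with it.

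\begin{theorem}\label{thm:power}
Let $M\ge O$ have order $p\ge1$, and let $\varrho>0$. Suppose that $\rho(M)\le\varrho$ and that the diagonal entries of $M$ are at least $\alpha\varrho$. Then
\[
\Bigl(1-\frac{p+1}{\alpha(l+1)}\Bigr)M^{l+1}\le\varrho M^l\qquad\text{for all }l\ge0 .
\]
\end{theorem}

\begin{proof}
Scale so that $\varrho=1$, and put $K=l+1$ and $q=1-\alpha\ge1/2$. We may assume that $\alpha K>p+1$, since otherwise the left side is nonpositive. Write $M=\alpha I+qT$. Then $T\ge O$ and $\rho(T)\le1$.

Let $a$ be an integer nearest to $q^2(K+1)$. Then $0\le a<K+1$. Set
\[
t=\frac q\alpha\bigl(\sqrt{K+1}-\sqrt a\bigr)^2>0,\qquad c=a+t+p-1 .
\]
Since $|\sqrt a-q\sqrt{K+1}|\le(K+1)^{-1/2}$, we have
\[
a+t=q(K+1)+\frac1\alpha\bigl(\sqrt a-q\sqrt{K+1}\bigr)^2\le qK+2 .
\]
Therefore
\begin{equation}\label{eq:c}
K-c\ge\alpha K-p-1 .
\end{equation}

For integers $N\ge0$ define
\[
\beta_N=\binom KNq^N\alpha^{K-N},\qquad \omega_N=\frac{t^{N-a}}{(N-a)!},
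\]
with $\beta_N=0$ for $N>K$ and $\omega_N=0$ for $N<a$. Differentiating the function in Lemma \ref{lem:yao} and multiplying by $T^a$ gives
\begin{equation}\label{eq:poisson}
\sum_N(N-c)\omega_NT^N\le O .
\end{equation}
For $a<N\le K$, the arithmetic--geometric mean inequality gives
\[
\frac{\beta_N/\omega_N}{\beta_{N-1}/\omega_{N-1}}
=\frac{q}{\alpha t}\Bigl(K+1+a-N-\frac{a(K+1)}N\Bigr)\le1 .
\]
So $\beta_N/\omega_N$ is nonincreasing for $N\ge a$. Let $\kappa\ge0$ be its value at $N=\lceil c\rceil$. Then $\beta_N\ge\kappa\omega_N$ for $N<c$, and $\beta_N\le\kappa\omega_N$ for $N\ge c$. In both cases $(N-c)\beta_N\le\kappa(N-c)\omega_N$. By \eqref{eq:poisson} and the binomial theorem,
\[
(K-c)M^K-\alpha KM^{K-1}=\sum_N(N-c)\beta_NT^N\le O .
\]
Together with \eqref{eq:c}, this proves the theorem.
\end{proof}

We record three consequences for the stochastic matrix $P$.

\begin{lemma}\label{lem:tools}
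Let $l\ge4\nu$ be an integer, and put $b_l=(1-2\nu/l)^{-1}$.
\begin{itemize}
\item[{\rm(i)}] $P^{l'}\le(l'/l)^{2\nu}P^l$ for all $l'\ge l$.
\item[{\rm(ii)}] The vectors $\mathbf w_j=b_l\mathbf u_j-\mathbf u_{j+1}$ satisfy $\mathbf w_j\ge\mathbf 0$ and $\mathbf w_{j+1}\le b_l\mathbf w_j$ for all $j\ge l$.
\item[{\rm(iii)}] Let $E\ge O$, and let $O\le R\le P$ have diagonal entries at least $\alpha$. The matrices $V_h=\sum_{j=0}^{h-1}R^jEP^{h-1-j}$ satisfy $V_{l+1}\le b_lV_l$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Theorem \ref{thm:power} gives $P^{j+1}\le(1+2\nu/(j+1))P^j$ for $j\ge l$. Iterate this and use $\sum_{j=l}^{l'-1}(j+1)^{-1}\le\log(l'/l)$.

(ii) Put $h=\lfloor l/2\rfloor$. Since $h+1\ge l/2$, Theorem \ref{thm:power} shows that $F=(b_lI-P)P^h\ge O$. Now $\mathbf w_j=P^{j-h}F\mathbf x^0$ and $b_l\mathbf w_j-\mathbf w_{j+1}=P^{j-2h}F^2\mathbf x^0$.

(iii) Apply Theorem \ref{thm:power} to $\bigl(\begin{smallmatrix}R&E\\O&P\end{smallmatrix}\bigr)$, which has order $2n$ and spectral radius $1$. The upper right block of its $h$-th power is $V_h$, and $(2n+1)/\alpha\le2\nu$.
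\end{proof}

\section{Uniform Analysis of the Collatz Method}\label{sec:col}

\subsection{Estimates without a Spectral Gap}

The first result shows that the upper bound alone encloses $\lambda_s$ from both sides, and that its dual part stays bounded.

\begin{theorem}\label{thm:gapfree}
Let $A$ be $\alpha$-shifted and let $\mathbf x^0$ be any positive real vector.
\begin{itemize}
\item[{\rm(i)}] For every $k\ge0$,
\[
\Bigl(1-\frac{\nu}{k+1}\Bigr)\overline{\lambda}_{s,k}\le\lambda_s\le\overline{\lambda}_{s,k}.
\]
\item[{\rm(ii)}] If $A$ is $(\gamma,m)$-dominated, then $|\overline{\lambda}_{d,k}|\le8\nu\gamma$ for every $k\ge4m\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{thm:power} and \eqref{eq:rd}.

For (ii), put $b=b_k$ and evaluate all vectors at the index $i$. Lemma \ref{lem:tools}(ii) with $l=k$ gives
\begin{equation}\label{eq:persist}
1\le r\le b,\qquad u_{k+m-1}\le b^{m-1}u_k,\qquad w_{k+m-1}\le b^{m-1}(b-r)u_k .
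\end{equation}
The matrix $E=A_d+\gamma P^m$ satisfies $O\le E\le2\gamma P^m$. Replacing $A_d$ by $E$ changes $v_l$ into $\tilde v_l=v_l+\gamma lu_{l+m-1}$. Hence $0\le\tilde v_k\le2\gamma ku_{k+m-1}$. Also $\tilde v_{k+1}\le b\tilde v_k$, by Lemma \ref{lem:tools}(iii) with $R=P$. Consequently
\begin{align*}
v_{k+1}-rv_k&\le(b-r)\tilde v_k+\gamma k(ru_{k+m-1}-u_{k+m})\\
&\le\gamma k\bigl((b-r)u_{k+m-1}+w_{k+m-1}\bigr)\\
&\le2\gamma k(b-1)b^{m-1}u_k=4\nu\gamma b^mu_k ,
\end{align*}
where the last inequality uses \eqref{eq:persist}. Since $b^{-m}\ge1-2m\nu/k\ge1/2$, we get $\overline{\lambda}_{d,k}\le8\nu\gamma$. The only property of $i$ used here is $r\ge1$. So the same argument, with $-A_d$ and the same index, gives $-\overline{\lambda}_{d,k}\le8\nu\gamma$.
\end{proof}

Example \ref{ex:cycle} below shows that the order $n/\alpha$ is needed in both parts. For the standard part, however, the influence of $\alpha$ disappears from the leading term as $k$ grows.

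\begin{theorem}\label{thm:exact}
Let $\mathcal E_k(n,\alpha)$ be the supremum of $\overline{\lambda}_{s,k}/\lambda_s-1$ over all $\alpha$-shifted matrices of order $n$ and all positive real initial vectors. For fixed $n$ and $\alpha$,
\[
\mathcal E_k(n,\alpha)=\frac{n-1}{k}+O(k^{-11/10})\qquad(k\to\infty).
\]
\end{theorem}

\begin{proof}
For the lower estimate, add $\delta>0$ to the $(n,1)$ entry of the Jordan block with eigenvalue $1$, and take $\mathbf x^0=\mathbf e_n+\delta\one$. For small $\delta$ this matrix is $\alpha$-shifted. Let $k\ge n-1$. As $\delta\to0$, we have $\lambda_s\to1$, and the Collatz ratio at the first index tends to
\[
\binom{k+1}{n-1}\Big/\binom{k}{n-1}=1+\frac{n-1}{k+2-n}\ge1+\frac{n-1}{k}.
\]

For the upper estimate, let $k$ be large in terms of $n$ and $\alpha$. Implied constants depend only on these two numbers. Put
\[
\delta=\exp(-k^{1/5}),\qquad S=\{j:(P^l)_{jj}\ge\delta\text{ for all }0\le l\le k\}.
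\]
Let $R$ be obtained from $P$ by replacing the rows and columns indexed by $S$ with those of $\alpha I$. Then $O\le R\le P$, and the diagonal entries of $R$ are at least $\alpha$. We show that the powers of $R$ decay quickly, prove the estimate on $S$, and then transfer it to the index $i$.

\smallskip
\emph{Step 1: $\rho(R)\le\varrho:=\exp(-k^{-4/5}/(2n))$.}
Since $\alpha\le\varrho$, we may assume that the complement of $S$ is nonempty. Let $P_0$ be the principal submatrix of $P$ on this complement, with spectral radius $\rho_0\in[\alpha,1]$ and a corresponding eigenvector $\mathbf z\ge\mathbf 0$. For every $j$ with $z_j>0$ there is $j'$ such that $(P_0^k)_{jj'}z_{j'}\ge\rho_0^kz_j/n$. The map $j\mapsto j'$ has a cycle of some length $p\le n$. Multiplying along this cycle, we find $j\notin S$ with
\[
(P^{pk})_{jj}\ge(\rho_0^k/n)^n .
\]
There is $l\le k$ with $(P^l)_{jj}<\delta$, and $l\ge4\nu$ because $(P^l)_{jj}\ge\alpha^l$. Lemma \ref{lem:tools}(i) now gives $\rho_0^{nk}\le n^n(nk)^{2\nu}\delta\le\delta^{1/2}$. Hence $\rho_0\le\varrho$.

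\smallskip
\emph{Step 2: for $j\in S$ and $k/2\le l\le k$,}
\begin{equation}\label{eq:onS}
\xi:=\frac{u_{l+1}(j)}{u_l(j)}\le1+\frac{n-1}{l}+O(k^{-7/6}).
\end{equation}
We may assume that $\xi\ge1$. Write $U_N=u_N(j)$, and let $X_t$ be a Poisson variable with mean $t$. By Lemma \ref{lem:yao}, the function $f(t)=\mathbb E\,U_{X_t}$ has $f(t)/t^{n-1}$ nonincreasing. Put $\Delta=k^{2/3}$ and $J=\lceil k^{5/6}\rceil$. For $t\le2k$, the Chernoff bound gives
\[
\Pr(|X_t-t|\ge\Delta)\le2e^{-\Delta^2/(2t+2\Delta)}\le2e^{-k^{1/3}/6}.
\]
For $N\le l$ we have $U_l\ge(P^{l-N})_{jj}U_N\ge\delta U_N$. For $N\ge l$, Lemma \ref{lem:tools}(i) gives $U_N\le e^{2\nu(N-l)/l}U_l$. Therefore
\[
\frac{f(l+\Delta)}{U_l}\le\frac{2e^{-k^{1/3}/6}}{\delta}
+\exp\bigl((l+\Delta)(e^{2\nu/l}-1)-2\nu\bigr)=1+O(k^{-1/3}).
\]
Keeping only the terms with $l+J-2\Delta\le N\le l+J$ and using Lemma \ref{lem:tools}(i) again, we get
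\[
f(l+J-\Delta)\ge\bigl(1-O(k^{-1/3})\bigr)U_{l+J}.
\]
Since $J\ge2\Delta$, we also have $f(l+J-\Delta)\le(1+J/l)^{n-1}f(l+\Delta)$. Thus
\begin{equation}\label{eq:long}
U_{l+J}/U_l\le1+(n-1)J/l+O(k^{-1/3}).
\end{equation}
On the other hand, put $b=b_l=1+O(1/k)$. Lemma \ref{lem:tools}(ii) gives $bU_{l+h}-U_{l+h+1}\le b^h(b-\xi)U_l$ for $h\ge0$. Multiply by $b^{J-1-h}$ and sum over $0\le h<J$. This yields
\[
U_{l+J}/U_l\ge b^J-Jb^{J-1}(b-\xi)\ge1+J(\xi-1)-O(J^2/k^2).
\]
Comparison with \eqref{eq:long} proves \eqref{eq:onS}.

\smallskip
\emph{Step 3: transfer to the index $i$.}
Put $H=\lceil k^{9/10}\rceil$. By \eqref{eq:onS}, there is a number
\[
\xi_*=1+\frac{n-1}{k}+O(k^{-11/10})\ge1
\]
such that $\mathbf g_l=\mathbf u_{l+1}-\xi_*\mathbf u_l$ is nonpositive on $S$ for $k-H\le l\le k$. Since $\mathbf g_{l+1}=P\mathbf g_l$, the positive parts satisfy $\mathbf g_{l+1}^+\le R\mathbf g_l^+$ for $k-H\le l<k$. Theorem \ref{thm:power} gives $\mathbf g_{k-H}^+\le O(1/k)\mathbf u_{k-H}$. With $\mathbf z_h=R^h\mathbf u_{k-H}$, it follows that
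\begin{equation}\label{eq:transfer}
\mathbf g_k\le O(1/k)\,\mathbf z_H .
\end{equation}
Theorem \ref{thm:power} and Step 1 give $\mathbf z_{H+1}\le b_H\varrho\,\mathbf z_H$. In Lemma \ref{lem:tools}(iii) take $E=P-R$, so that $V_h=P^h-R^h$. This gives $\mathbf u_{k+1}-\mathbf z_{H+1}\le b_H(\mathbf u_k-\mathbf z_H)$. Adding the two inequalities at $i$, we obtain
\[
u_k(i)\le u_{k+1}(i)\le b_H\bigl(u_k(i)-(1-\varrho)z_H(i)\bigr).
\]
Hence
\[
z_H(i)\le\frac{2\nu}{H(1-\varrho)}\,u_k(i)=O(k^{-1/10})\,u_k(i).
\]
By \eqref{eq:transfer}, $r\le\xi_*+O(k^{-11/10})$, which completes the proof.
\end{proof}

\subsection{Uniform Linear Convergence}

Now let $\sigma\in(0,1)$ be such that every eigenvalue of $A_s$ other than $\lambda_s$ has modulus at most $\sigma\lambda_s$. Put
\[
L=\frac{\nu}{1-\sigma}.
\]
Then $L\ge\nu$ and $\sigma^{-L}\ge e^{\nu}$. So factors $e^{O(n)}$ and $\sigma^{-O(n)}$ can be absorbed into $\sigma^{-O(L)}$.

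Let $s_l$ be the least number such that $P^l\ge(1-s_l)\one\mathbf y^T$. This is the separation distance \cite{AD}. It lies in $[0,1]$ and is nonincreasing in $l$. We need an estimate for it that depends only on $n$ and $\sigma$. Estimates of this kind for total variation are due to Szehr, Reeb and Wolf \cite{SRW}, and passing to separation by doubling the time goes back to \cite{AD}. We include a proof of the form that we use.

\begin{lemma}\label{lem:sep}
For every $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$, such that $s_l\le\sigma^{\eta l-CL}$ for all $l\ge0$.
\end{lemma}

\begin{proof}
Let $d_l=\frac12\max_j\|\mathbf e_j^TP^l-\mathbf y^T\|_1$. Define $d_l^*$ in the same way for the stochastic matrix $P^*$ with entries $P^*_{jj'}=y_{j'}P_{j'j}/y_j$. This matrix has the same eigenvalues and stationary vector as $P$.

Fix an integer $g\ge2$, and put $N=gn$ and $h=\lfloor l/N\rfloor$. On the complex row vectors with sum zero, $P^h$ acts as an $\ell^1$-contraction $W$. Its eigenvalues $\mu_1,\dots,\mu_{n-1}$ have modulus at most $\sigma^h$. Newton interpolation and the Cayley--Hamilton theorem give
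\[
W^N=\sum_{j=0}^{n-2}\mathsf h_{N-j}(\mu_1,\dots,\mu_{j+1})\prod_{p=1}^j(W-\mu_pI).
\]
Here $\mathsf h_{N-j}$ is the complete homogeneous symmetric polynomial of degree $N-j$, which has $\binom Nj$ monomials. Since $hN\le l$,
\[
d_l\le\|W^N\|\le3^N\sigma^{h(N-n)}\le3^N\sigma^{(1-1/g)l-N}.
\]
The same bound holds for $d_l^*$. Thus $d_l+d_l^*\le\sigma^{(1-1/g)l-O(L)}$, with a constant depending only on $g$.

Next, for all $j,j'$,
\[
\frac{(P^{2l})_{jj'}}{y_{j'}}-1=\sum_py_p\Bigl(\frac{(P^l)_{jp}}{y_p}-1\Bigr)\Bigl(\frac{(P^{*l})_{j'p}}{y_p}-1\Bigr).
\]
Both brackets are at least $-s_l$, and a term is negative only when they have opposite signs. The $\mathbf y$-averages of their positive parts are at most $d_l$ and $d_l^*$. Hence $s_{2l}\le s_l(d_l+d_l^*)$. Applying this $g$ times, starting at time $\lfloor l/2^g\rfloor$, we get
\[
s_l\le\sigma^{(1-1/g)(1-2^{-g})l-O(L)}.
\]
It remains to choose $g$ large in terms of $\eta$.
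\end{proof}

\begin{theorem}\label{thm:linear}
For every $\theta\in(0,1)$ there is a constant $C_\theta$, depending only on $\theta$, with the following property. Let $A$ be $\alpha$-shifted and $(\gamma,m)$-dominated. Suppose that the eigenvalues of $A_s$ other than $\lambda_s$ have modulus at most $\sigma\lambda_s$, where $0<\sigma<1$. Then, for every positive real $\mathbf x^0$ and every $k\ge C_\theta\nu/(1-\sigma)$,
\[
0\le\overline{\lambda}_{s,k}-\lambda_s\le\lambda_s\sigma^{\theta k},\qquad
|\overline{\lambda}_{d,k}-\lambda_d|\le\gamma k^2\sigma^{\theta k}.
\]
\end{theorem}

\begin{proof}
Put $\eta=(3+\theta)/4$. Implied constants depend only on $\theta$. Scale $\mathbf x^0$ so that $\mathbf y^T\mathbf x^0=1$. The vector $\mathbf u_k$ need not be close to $\one$. We show that its $i$-th component is close to $1$, and that this suffices.

By Lemma \ref{lem:sep}, there is a positive integer $l_1=O(L)$ with $s_{l_1}\le\frac12\sigma^{l_1/2}$. Put
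\[
\delta=\frac{\sigma^{l_1/2}}{2n}\ge\sigma^{O(L)},\qquad S=\{j:y_j\ge\delta\}.
\]
Let $R$ be obtained from $P$ by setting the rows and columns indexed by $S$ to zero. The row sums of $R^{l_1}$ are at most $s_{l_1}+n\delta\le\sigma^{l_1/2}$, so $\rho(R)\le\sigma^{1/2}$. Put $l_2=\lceil8L\rceil$. Theorem \ref{thm:power}, applied to the principal submatrix outside $S$, gives
\begin{equation}\label{eq:decay}
R^{l+1}\le\sigma^{1/2}(1+2\nu/l)R^l\le\sigma^{1/4}R^l\qquad(l\ge l_2).
\end{equation}
By stationarity, $(P^h)_{jj'}\le y_{j'}/y_j\le y_{j'}/\delta$ for $j\in S$ and $h\ge0$. Decomposing a path at its first visit to $S$, we obtain
\begin{equation}\label{eq:hub}
O\le P^l-R^l\le\delta^{-1}\one\mathbf y^T\qquad(l\ge1).
\end{equation}

Take $C_\theta\ge9$, so that $k\ge l_2$, and put $s=s_{k-l_2}$. By Lemma \ref{lem:sep}, there is a number $\psi=\sigma^{\eta k-O(L)}$ such that
\[
s/\delta\le\psi,\qquad s_k\le\psi,\qquad s_js_{j'}\le\psi\quad\text{whenever }j+j'\ge k-1 .
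\]
For large $C_\theta$ we have $\psi\le1/2$. The vector $\mathbf w=\mathbf u_{k-l_2}-(1-s)\one$ is nonnegative, and $\mathbf y^T\mathbf w=s$. For $l\ge k$ let $z_l=(R^{l-k+l_2}\mathbf w)_i$. By \eqref{eq:decay} and \eqref{eq:hub},
\[
0\le u_l(i)-(1-s)-z_l\le\psi,\qquad 0\le z_{l+1}\le\sigma^{1/4}z_l .
\]
In particular,
\begin{equation}\label{eq:future}
u_k(i)\ge\tfrac12,\qquad u_l(i)\le u_k(i)+\psi\quad(l\ge k),\qquad 0\le r-1\le2\psi .
\end{equation}
Since $u_{k+1}(i)\ge u_k(i)$, we also get $(1-\sigma^{1/4})z_k\le\psi$. Thus $z_k\le4\psi/(1-\sigma)\le4k\psi$, and
\begin{equation}\label{eq:near}
|u_l(i)-1|\le5k\psi\qquad(l\ge k).
\end{equation}

We turn to the dual part. Put $\mathbf a_j^T=\mathbf e_i^TP^j-\mathbf y^T$ and $\mathbf g_j=\mathbf u_j-\one$. Then
\[
\mathbf a_j^T\one=\mathbf y^T\mathbf g_j=0,\qquad
|\mathbf a_j|\le\mathbf a_j+2s_j\mathbf y,\qquad
|\mathbf g_j|\le\mathbf g_j+2s_j\one .
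\]
For $j+j'\ge k-1$, domination and \eqref{eq:near} give
\begin{align*}
|\mathbf a_j^TA_d\mathbf g_{j'}|&\le\gamma(\mathbf a_j+2s_j\mathbf y)^TP^m(\mathbf g_{j'}+2s_{j'}\one)\\
&=\gamma\bigl(u_{j+m+j'}(i)-1+4s_js_{j'}\bigr)\le9\gamma k\psi .
\end{align*}
Similarly, $|\mathbf a_k^TA_d\one|$ and $|\mathbf y^TA_d\mathbf g_k|$ are at most $2\gamma s_k\le2\gamma\psi$. Now
\[
v_l(i)=l\lambda_d+\sum_{j=0}^{l-1}\bigl(\mathbf a_j^TA_d\one+\mathbf y^TA_d\mathbf g_j\bigr)
+\sum_{j+j'=l-1}\mathbf a_j^TA_d\mathbf g_{j'} .
\]
Taking $l=k+1$ and $l=k$, we find $v_{k+1}(i)-v_k(i)=\lambda_d+O(\gamma k^2\psi)$. Moreover $|\lambda_d|\le\gamma$, and \eqref{eq:future} gives $|v_k(i)|\le\gamma ku_{k+m-1}(i)\le2\gamma ku_k(i)$. By \eqref{eq:rd}, \eqref{eq:future} and \eqref{eq:near},
\begin{align*}
\overline{\lambda}_{d,k}-\lambda_d
&=\frac{v_{k+1}(i)-v_k(i)-\lambda_d}{u_k(i)}+\lambda_d\frac{1-u_k(i)}{u_k(i)}-(r-1)\frac{v_k(i)}{u_k(i)}\\
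&=O(\gamma k^2\psi).
\end{align*}
Finally, $\psi\sigma^{-\theta k}=\sigma^{(\eta-\theta)k-O(L)}$. Since $\sigma^L\le e^{-1}$, this is smaller than any prescribed positive constant for $k\ge C_\theta L$, once $C_\theta$ is large. Both estimates follow.
\end{proof}

\subsection{Sharpness and the Lower Collatz Bound}

\begin{example}[The order $\nu$ in Theorem \ref{thm:gapfree} is optimal]\label{ex:cycle}
Let $n$ exceed a sufficiently large absolute constant, and put $p=n-1$ and $k=\lceil p^2/\alpha\rceil\ge4\nu$. Let $Z$ be the cyclic shift of order $p$, so that $(Z\mathbf z)_j=z_{j+1}$. Put $\zeta=e^{2\pi\sqrt{-1}/p}$ and $\mu=\alpha+(1-\alpha)\zeta$. Consider
\[
A=\begin{pmatrix}\alpha I+(1-\alpha)Z&k^{-1}\one\\ \mathbf 0^T&1+\varepsilon\end{pmatrix},\qquad
x^0_j=2+\operatorname{Re}\zeta^j\ \ (j\le p),\qquad x^0_n=1 .
\]
For $j\le p$,
\[
(A^l\mathbf x^0)_j=2+\operatorname{Re}(\mu^l\zeta^j)+\frac lk+\frac{l(l-1)}{2k}\varepsilon .
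\]
At step $k$ the last Collatz ratio is $1+\varepsilon$, and the others are
\[
1+\frac{W_j}{U_j}+\Bigl(\frac1{U_j}-\frac{k-1}{2U_j}\cdot\frac{W_j}{U_j}\Bigr)\varepsilon,
\]
where $U_j=3+\operatorname{Re}(\mu^k\zeta^j)\in[2,4]$ and $W_j=\operatorname{Re}(\mu^k(\mu-1)\zeta^j)+1/k$.

We have $|\mu|^2\ge1-4\pi^2\alpha/p^2$ and $|\mu-1|\ge2/p$. Hence $|\mu|^k\ge c_0$ for an absolute constant $c_0>0$, and $\max_jW_j\ge c_0/p$. So every ratio with maximal standard part has standard part at least $1+c_0/(4p)$ and dual part at most $\frac12-c_0(k-1)/(32p)$.

To make $A_s$ irreducible, add a small $\delta>0$ to its $(n,1)$ entry. Its spectral radius becomes $1+\delta'$, where $\delta'\to0$ with $\delta$. Then add $\delta'I$. The resulting matrix is $\alpha$-shifted, because $\alpha+\delta'\ge\alpha(1+2\delta')$, and it is $(\lambda_s,1)$-dominated. By continuity, for small $\delta$,
\[
\overline{\lambda}_{s,k}/\lambda_s-1\ge c\nu/k,\qquad |\overline{\lambda}_{d,k}|\ge c\nu\lambda_s ,
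\]
with an absolute constant $c>0$.
\end{example}

\begin{example}[The lower bound is not uniform]\label{ex:lower}
Fix $k$, let $0<\delta<1/2$, and take
\[
A=\begin{pmatrix}1-\delta&\delta\\(1-\varepsilon)/2&(1+\varepsilon)/2\end{pmatrix},\qquad
\mathbf x^0=\begin{pmatrix}1\\1+2^k\end{pmatrix}.
\]
This matrix is $\frac12$-shifted and $(1,1)$-dominated. It has $\lambda=1$, and we may take $\sigma=1/2$. At $\delta=0$ we have $A^l\mathbf x^0=(1,\,1+2^{k-l}(1+l\varepsilon))^T$. Therefore
\[
\lim_{\delta\to0}\underline{\lambda}_k=\frac34-\frac{k-2}{8}\,\varepsilon .
\]
Thus, with $n,\alpha,\gamma,m$ and $\sigma$ all fixed, the worst error in the standard part of $\underline{\lambda}_k$ is at least $1/4$ at every step. The worst error in its dual part grows at least linearly in $k$.
\end{example}

\begin{example}[Uniform convergence of the dual part needs a gap]\label{ex:gap}
Let $0<\delta<1$, and take
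\[
A=\begin{pmatrix}1+\varepsilon&\delta\\ \delta&1-\varepsilon\end{pmatrix},\qquad \mathbf x^0=\one .
\]
This matrix is $\frac12$-shifted, with $|A_d|\le A_s$ and $\lambda_d=0$. The two Collatz ratios have equal standard parts. For fixed $k$, their dual parts tend to $1$ and $-1$ as $\delta\to0$, so $\overline{\lambda}_{d,k}\to1$. Hence the boundedness in Theorem \ref{thm:gapfree}(ii) cannot be strengthened to uniform convergence.
\end{example}

\section{Conclusion}\label{sec:con}

The shift in the Collatz method was introduced to make the standard part primitive. It also gives estimates for the upper bound that hold for all positive real initial vectors at once. For fixed order and fixed $\alpha$, the worst relative error of the standard part is asymptotic to $(n-1)/k$ (Theorem \ref{thm:exact}). For $(\gamma,m)$-dominated matrices, the dual part is at most $8\nu\gamma$ in modulus after $4m\nu$ steps (Theorem \ref{thm:gapfree}), and a spectral gap makes both parts converge uniformly and linearly (Theorem \ref{thm:linear}). By Example \ref{ex:lower}, these guarantees do not extend to $\underline{\lambda}_k$, to the difference $\overline{\lambda}_k-\underline{\lambda}_k$ estimated in \cite{CZ}, or to the midpoint returned by the algorithm of \cite{QC}.

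\end{document}
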